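\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\am}{_{\mathrm{am}}}
\newcommand{\ev}{_{\mathrm{pm}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{The ISO Problem: How Many Rounds of Bidding\\ Do LQG Agents Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh, Kumar and Xie proposed that an Independent System Operator (ISO) coordinate $M$ linear quadratic Gaussian (LQG) agents over $T$ periods by iterating bids and forward prices to convergence in every period. We determine how far this iteration can be shortened when the ISO sees only the sum of the bids.

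Let the agents be of any order, possibly time-varying, with cost Hessians of condition number at most $\kappa$. For $\kappa\ge2$ and $0<\varepsilon\le1$, the worst-case total number of rounds needed to come within a factor $1+\varepsilon$ of the centralized optimum is, up to absolute constants,
\[
T\cdot\min\Big\{T,\ M,\ \frac{\ln(\kappa/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\ln\kappa\big)}\Big\}.
\]
The lower bound holds for every randomized price rule. At fixed accuracy and for large $T$ and $M$, the average number of rounds per period is thus of order $\ln\kappa$, whereas an isolated market clearing can take order $\sqrt\kappa$.

We also treat exact optimality for time-invariant agents. Any number of first-order agents can be coordinated in $4T$ rounds. About $T^3/6$ second-order agents can require $T^2/2-O(T)$ rounds, and the constant $1/2$ is sharp.
\end{abstract}

\section{Introduction}
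The Independent System Operator (ISO) of an electricity grid has to balance generators, loads and storage devices at least total cost. These agents are stochastic dynamical systems, and they keep their states, models and costs to themselves.

For LQG agents, Singh, Kumar and Xie~\cite{skx,skx2} gave a simple solution. The ISO posts one price for each remaining period, every agent answers with a consumption plan, and the ISO corrects the prices using the sum of the plans. When this iteration has converged, the first entry of each plan is carried out. New noise then arrives, and the iteration is run again. The outcome is as good as centralized control.

Each round is an exchange with every agent in the grid, so the number of rounds decides whether the scheme can be used. Clearing the market once amounts to solving a linear system from matrix--vector products. With condition number $\kappa$ this takes about $\min\{T,\sqrt\kappa\}$ rounds in the worst case. The ISO, however, solves $T$ related systems. Their matrices differ, since the agents lose flexibility as time passes, but they come from the same agents. Moreover, only the first entry of each plan is used, and the ISO is judged by the cost over the whole day. It is therefore not clear how much of the work has to be repeated.

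This paper answers the question for an ISO that, like the price update of~\cite{skx}, uses only the sum of the bids. We prove a lower bound on the total number of rounds and give a scheme that matches it up to a constant, simultaneously in the horizon, the number of agents, the condition number and the accuracy (Theorems~\ref{th:up} and~\ref{th:low}). When $T$ and $M$ exceed $\ln\kappa$, there is a threshold. An average of $C\ln\kappa$ rounds per period brings the cost within a factor $1+1/\kappa$ of the optimum. With $c\ln\kappa$ rounds per period, every scheme loses a factor $\kappa^{1/4}$ on some market. The hard markets consist of agents of order $T$ with a terminal cost.

We then consider exact optimality for time-invariant agents, which is the setting displayed in~\cite{skx} (Theorem~\ref{th:exact}). Four rounds per period suffice for first-order agents. For a large enough population of second-order agents, no scheme does essentially better than measuring the entire price response afresh in every period.

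\section{System Model}
A \emph{market} consists of finitely many agents over the periods $t=0,\ldots,T-1$.
\begin{enumerate}
\item \textit{Dynamics.} Agent $i$ consumes $U_i(t)\in\RR$, which is negative if it supplies energy. Its private state starts at a deterministic $X_i(0)$ and obeys
\[
X_i(t+1)=A_i(t)X_i(t)+B_i(t)\big(U_i(t)+N_i(t)\big).
\]
The $N_i(t)$ are independent centered Gaussians, whose variances may depend on $i$ and $t$ and may vanish. The \emph{order} of the agent is the dimension of $X_i$.
\item \textit{Costs.} With $R_i(t)>0$ and $Q_i(t)\succeq0$, agent $i$ incurs
\[
\frac12\sum_{t=0}^{T-1}R_i(t)U_i(t)^2+\frac12\sum_{t=1}^{T}X_i(t)\tp Q_i(t)X_i(t).
\]
The agent is \emph{time-invariant} if $A_i,B_i,Q_i,R_i$ do not depend on $t$.
\item \textit{Conditioning.} Let $H_i\succ0$ be the $T\times T$ Hessian of this cost with respect to the inputs. We write $\cM(T,M,\kappa)$ for the class of markets with at most $M$ agents in which every $H_i$ has condition number at most $\kappa$. The sizes of the agents are unrestricted.
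\item \textit{The ISO Problem} is to minimize the expected total cost $J$ subject to $\sum_iU_i(t)=0$ for all $t$. We write $J^\star$ for the minimum over causal centralized policies that know all the models and states.
\end{enumerate}

We denote the Euclidean norm by $|v|$ and the operator norm by $\|\cdot\|$, and put $|v|_S^2=v\tp Sv$. The vector $v^+$ is $v$ with its first entry deleted. The unit vectors are $e_1,e_2,\ldots$, and $Z$ is the lower shift matrix.

\section{Problem Statement and Key Questions}
In period $s$, the \emph{bid} of agent $i$ at prices $\lambda\in\RR^{T-s}$ is the plan $u_i\in\RR^{T-s}$ that minimizes its noise-free remaining cost from $X_i(s)$ plus $\lambda\tp u_i$. This is the bid of~\cite{skx}. The \emph{excess demand} $z_s(\lambda)$ is the sum of the bids.

\begin{definition}[Bidding Scheme]
In each period $s$ the ISO conducts a finite number $q_s\ge1$ of \emph{rounds}. In a round it posts some $\lambda\in\RR^{T-s}$ and is told $z_s(\lambda)$ exactly. The prices and the decision to stop are arbitrary measurable functions of a random seed and of everything the ISO has seen since time $0$. Let $\hat\lambda_s$ be the last price posted in period $s$, and let $\hat z_s=z_s(\hat\lambda_s)$. The first entry of $\hat z_s$ must be zero, and each agent applies the first entry of its last bid.
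\end{definition}

The condition on $\hat z_s$ is energy balance in the current period. Any truncated iteration can meet it with two extra rounds, as in Algorithm~\ref{alg}. A scheme may depend on $T$, $M$, $\kappa$ and $\varepsilon$. We ask:
\begin{enumerate}
\item How large must $\EE\sum_sq_s$ be in the worst case, if $J\le(1+\varepsilon)J^\star$ on every market in $\cM(T,M,\kappa)$?
\item How large must it be if $J=J^\star$ is required and the agents are time-invariant and of low order?
\end{enumerate}
For the first question we take $\kappa\ge2$ and $0<\varepsilon\le1$, and put
\begin{equation}\label{eq:rho}
\chi=\frac{\ln(\kappa/\varepsilon)}{\ln\kappa}\ge1,\qquad
\rho=\frac{\ln(\kappa/\varepsilon)}{\ln(1+\chi)}\ge1 .
\end{equation}

The restriction to the sum of the bids is essential. An ISO that analyzed individual bids could compute every $H_i$ in the first $T+1$ rounds, and then clear each period in two rounds. It would do so by extracting each agent's cost structure, which the bidding approach is meant to avoid.

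\section{Related Works}
The model and the bids are those of~\cite{skx,skx2}, where the price iteration is run to its limit. Price adjustment from aggregate demand is a classical subject~\cite{saari}, and its query complexity in static markets is studied in~\cite{plw}. In distributed predictive control, the number of rounds is reduced by accelerating the dual iteration~\cite{doan}, or by preconditioning it with model data~\cite{giselsson}.

For a single positive definite system of large dimension, order $\sqrt\kappa\ln(1/\varepsilon)$ matrix--vector products are necessary and sufficient. The lower bound is due to Nemirovski and Yudin~\cite{ny} for deterministic methods. For randomized methods it is due to Derezi\'nski, Epperly and Meyer~\cite{dem}, who sharpened~\cite{bhsw}. These bounds concern one clearing, and Theorem~\ref{th:up} shows that they do not add up over the periods. We know of no earlier lower bound on the total number of rounds that goes beyond them, other than the trivial bound $T$.

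Carrying information from one linear system to the next is an established technique~\cite{morales,parks}. Our scheme uses the symmetric rank-one (SR1) update. The analysis of quasi-Newton steps by a log-determinant potential is due to Rodomanov and Nesterov~\cite{rn} and, for SR1, to Ye, Lin, Zhang and Chang~\cite{ye}; Lemma~\ref{lem:sr1} is a variant of their estimates. What we add on this side is that a single potential pays for the whole day. The reason is a form of Samuelson's Le Chatelier principle~\cite{samuelson}.

Our lower bounds use the hidden Gaussian matrix method of Simchowitz, El Alaoui and Recht~\cite{ser}. The new part is the construction of fixed agents that present the ISO with a fresh hidden matrix in every period. The recurrence used for first-order agents is the one satisfied by Toeplitz-plus-Hankel matrices~\cite{strang}.

\section{The Excess Demand Process}
Let $H_i^s$ be the principal submatrix of $H_i$ on the periods $s,\ldots,T-1$. The excess demand is affine, with
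\[
z_s(\lambda)=z_s(0)-S_s\lambda,\qquad S_s=\sum_i(H_i^s)^{-1}.
\]
We call $S_s$ the \emph{slope}. Let $w_0=X(0)$, and let $w_{s+1}$ be the joint state with components $B_i(s)N_i(s)$. Let $\xi_s$ be the excess demand in period $s$ at zero prices when the joint state is $w_s$.

\begin{lemma}\label{lem:slope}
For a market in $\cM(T,M,\kappa)$, put $\mu=\sum_i\|H_i\|^{-1}$. Then:
\begin{enumerate}
\item[(a)] $\mu I\preceq S_s\preceq\kappa\mu I$.
\item[(b)] $S_s-(0\oplus S_{s+1})$ is positive semidefinite and has rank at most $M$.
\item[(c)] Under any bidding scheme, for $s\ge1$,
\begin{equation}\label{eq:rec}
z_s(\lambda)=\hat z_{s-1}^++\xi_s-S_s(\lambda-\hat\lambda_{s-1}^+).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalues of $H_i^s$ lie in $[\|H_i\|/\kappa,\|H_i\|]$, which gives (a). By block inversion, $(H_i^s)^{-1}-(0\oplus(H_i^{s+1})^{-1})$ is positive semidefinite of rank one, which gives (b). If $N_i(s-1)$ were zero, the bid of agent $i$ at $\hat\lambda_{s-1}^+$ would be the tail of its previous bid, by the principle of optimality. Bids are linear in the state and the price jointly, and (c) follows.
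\end{proof}

Let $V_s(x)$ be the least noise-free cost of a balanced plan from the joint state $x$ in period $s$. It includes the state cost at time $s$, with $Q_i(0)=0$, and it is a nonnegative quadratic form. Let $L_s(x,\lambda)$ be the corresponding minimum when the balance constraint is dropped and the payments $\lambda\tp\sum_iu_i$ are added. The gradient of $L_s$ in $\lambda$ is the excess demand $z_s(\lambda)$ at the state $x$, and $V_s=\max_\lambda L_s$ by duality. Hence, for every $\lambda$,
\begin{equation}\label{eq:dual}
V_s(x)=L_s(x,\lambda)+\tfrac12|z_s(\lambda)|^2_{S_s^{-1}} .
\end{equation}
This lets us compute the exact cost of stopping early.

\begin{lemma}\label{lem:loss}
We have $J^\star=\sum_{s=0}^T\EE V_s(w_s)$. Every bidding scheme satisfies $J-J^\star=\sum_{s=0}^{T-1}\EE\Delta_s$, where $\Delta_{T-1}=0$ and otherwise
\begin{equation}\label{eq:loss}
\Delta_s=\tfrac12|\hat z_s^+|^2_{S_{s+1}^{-1}}-\tfrac12|\hat z_s|^2_{S_s^{-1}}\ \ge0 .
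\end{equation}
\end{lemma}
\begin{proof}
Take any causal balanced policy. Let $c_s$ be the cost of $X(s)$ and $U(s)$, let $\bar x=X(s+1)-w_{s+1}$, and define
\[
\Delta_s=c_s+V_{s+1}(\bar x)-V_s(X(s)).
\]
By Bellman's equation $\Delta_s\ge0$, with equality for the optimal noise-free feedback. Since $w_{s+1}$ is centered and independent of $\bar x$,
\[
\EE V_{s+1}(X(s+1))=\EE V_{s+1}(\bar x)+\EE V_{s+1}(w_{s+1}).
\]
Summing over $s$ gives $J=\sum_s\EE V_s(w_s)+\sum_s\EE\Delta_s$, and hence the formula for $J^\star$.

In a bidding scheme the payments for period $s$ sum to zero, so $L_s(X(s),\hat\lambda_s)=c_s+L_{s+1}(\bar x,\hat\lambda_s^+)$. The excess demand at state $\bar x$ and price $\hat\lambda_s^+$ is $\hat z_s^+$. Applying~\eqref{eq:dual} in periods $s$ and $s+1$ gives~\eqref{eq:loss}. In the last period $\hat z_{T-1}=0$, so $\Delta_{T-1}=0$.
\end{proof}

\section{A Bidding Scheme with Memory}
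By Lemma~\ref{lem:slope}(b), demand can only become less elastic as time passes. An overestimate of the slope therefore remains an overestimate in the next period. Algorithm~\ref{alg} maintains such an overestimate $P$. A round that fails to reduce the excess demand reduces $\det P$ instead, and that gain is never lost.

\begin{theorem}\label{th:up}
On every market in $\cM(T,M,\kappa)$, Algorithm~\ref{alg} achieves $J\le(1+\varepsilon)J^\star$. On every sample path it uses at most $12\,T\min\{T,M,\rho\}$ rounds.
\end{theorem}

\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}
\STATE In period $0$, post $0,e_1,\ldots,e_T$ to learn $S_0$.
\STATE Set $P=S_0$, $\lambda=0$ and $\eta=\varepsilon/(2\kappa^2)$.
\FOR{$s=0$ to $T-1$}
\STATE Post $\lambda$, and set $z=z_s^\circ=z_s(\lambda)$.
\WHILE{$|z|^2>\eta|z_s^\circ|^2$}
\STATE Set $d=P^{-1}z$ and $\lambda\leftarrow\lambda+d$.
\STATE Post $\lambda$, and set $z\leftarrow z_s(\lambda)$.
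\STATE If $z\ne0$, set $P\leftarrow P-zz\tp/(d\tp z)$.
\ENDWHILE
\STATE Post $\lambda+e_1$ to learn $\sigma=e_1\tp S_se_1$.
\STATE Set $\lambda\leftarrow\lambda+(e_1\tp z/\sigma)e_1$, and post it as the last price.
\STATE Delete the first entry of $\lambda$, and the first row and column of $P$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sr1}
Let $P\succeq S\succ0$, $d=P^{-1}z$ and $z'=z-Sd\ne0$. Then $P'=P-z'(z')\tp/(d\tp z')$ is well defined, $S\preceq P'\preceq P$, and $P'-S$ has smaller rank than $P-S$. With $a=\ln(\det P/\det P')$,
\[
|z'|^2_{(P')^{-1}}\le a^2e^a\,|z|^2_{P^{-1}} .
\]
\end{lemma}
\begin{proof}
Put $Y=P-S$. Then $z'=Yd$, so $d\tp z'>0$, and $P'-S=Y-Ydd\tp Y/(d\tp Yd)$. This gives the first claims.

Let $\nu=|z'|^2_{P^{-1}}/(d\tp z')$. The rank-one formulas give $e^{-a}=1-\nu$ and $(P')^{-1}z'=e^aP^{-1}z'$. Since $d\tp z'\le|z|_{P^{-1}}|z'|_{P^{-1}}$, we have $|z'|_{P^{-1}}\le\nu|z|_{P^{-1}}$. Finally, $\nu\le a$.
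\end{proof}

\begin{proof}[Theorem~\ref{th:up}]
By Lemmas~\ref{lem:slope} and~\ref{lem:sr1}, $\mu I\preceq S_s\preceq P\preceq\kappa\mu I$ throughout period $s$.

\emph{Number of rounds.} Let $j_s$ be the number of passes of the inner loop in period $s$ that are followed by another pass. Each of them updates $P$. The total number of rounds is at most $5T+1+\sum_sj_s$.

The rank of $P-S_s$ starts at zero and never exceeds $T$. It falls with each update, and rises by at most $M$ between periods. Hence $\sum_sj_s\le T\min\{T,M\}$.

The potential $\ln\det(P/\mu)$ lies in $[0,T\ln\kappa]$. Deleting a row and column does not increase it, because $P/\mu\succeq I$. So if the updates in period $s$ decrease it by $a_s$, then $\sum_sa_s\le T\ln\kappa$.

Suppose that $j=j_s\ge1$. The loop condition still holds after $j$ passes. Lemma~\ref{lem:sr1} and the inequality of arithmetic and geometric means therefore give
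\[
\eta<\kappa\,e^{a_s}(a_s/j)^{2j}.
\]
If $j>a_s\sqrt{e(1+\chi)}$, then $e^{a_s}\le e^j$, and the right side is at most $\kappa(1+\chi)^{-j}$. As $\kappa/\eta\le(\kappa/\varepsilon)^4$, this forces $j\le4\rho$. In all cases, then, $j_s\le a_s\sqrt{e(1+\chi)}+4\rho$. The inequality $\ln(1+\chi)\le\chi/\sqrt{1+\chi}$ gives $\sqrt{1+\chi}\,\ln\kappa\le\rho$. Thus $\sum_sj_s\le6\rho T$, and the bound on the rounds follows.

\emph{Cost.} The last step of a period minimizes $|z_s(\lambda)|_{S_s^{-1}}$ along $e_1$. It makes the first entry of $\hat z_s$ zero, and it leaves $|\hat z_s|^2\le\kappa\eta|z_s^\circ|^2$.

We have $z_0^\circ=\xi_0$. For $s\ge1$, \eqref{eq:rec} gives $z_s^\circ=\hat z_{s-1}^++\xi_s$, where $\xi_s$ is centered and independent of $\hat z_{s-1}$. By~\eqref{eq:dual} at $\lambda=0$, $|\xi_s|^2\le2\kappa\mu V_s(w_s)$. So $\Sigma=\sum_s\EE|\hat z_s|^2$ is finite and
\[
\Sigma\le\kappa\eta\,(\Sigma+2\kappa\mu J^\star).
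\]
Since $\kappa\eta\le1/2$, we get $\Sigma\le2\varepsilon\mu J^\star$. By Lemma~\ref{lem:loss}, $J-J^\star\le\Sigma/(2\mu)\le\varepsilon J^\star$.
\end{proof}

\section{The Lower Bound}
We now show that no scheme improves on Algorithm~\ref{alg} by more than a constant factor.

\begin{theorem}\label{th:low}
Let $c=10^{-5}$, and consider any bidding scheme for $\cM(T,M,\kappa)$.
\begin{enumerate}
\item[(a)] If $J\le(1+\varepsilon)J^\star$ on every market, then on some market $\EE\sum_sq_s\ge c\,T\min\{T,M,\rho\}$.
\item[(b)] If $\EE\sum_sq_s\le c\,T\min\{T,M,\ln\kappa\}$ on every market, then on some market $J>\kappa^{1/4}J^\star$.
\end{enumerate}
\end{theorem}

Three obstacles shape the construction. The agents are fixed at time $0$, so early rounds might reveal the later slopes. The slopes must keep changing although the condition numbers stay bounded. Finally, the errors that survive a few rounds are small, and must be made expensive.

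We use loads whose morning consumption shifts their evening needs. They come in pairs with opposite shifts, so that the sum of the bids does not show which morning period supplies which part of the evening's elasticity. In each morning period, one small block of the evening slope shrinks by a fresh random matrix. Once per block, at a time the ISO cannot foresee, it shrinks by a large factor as well. The forward imbalance left at that moment is then costly to undo.

\subsection{One Hidden Matrix}
A GOE matrix $G$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. We use two standard facts.
\begin{enumerate}
\item[(G1)] If $G$ is $k\times k$, then $\PP(\|G\|>4\sqrt k)\le2e^{-k}$ \cite[Thm.~II.11]{ds}.
\item[(G2)] Let $v_1,v_2,\ldots$ be orthonormal, with $v_j$ a function of $Gv_1,\ldots,Gv_{j-1}$, and let $\cV_j=\operatorname{span}(v_1,\ldots,v_j)$. Given $Gv_1,\ldots,Gv_{j-1}$, the compression of $G$ to $\cV_{j-1}^\perp$ is again GOE~\cite{ser}. In particular, $Gv_j$ is then Gaussian, its mean lies in $\cV_{j-1}$, and its covariance is $v_jv_j\tp$ plus the projector onto $\cV_{j-1}^\perp$.
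\end{enumerate}
We call $x_1,x_2,\ldots$ \emph{adaptive queries} to a matrix $D$ if each $x_j$ is a fixed measurable function of $Dx_1,\ldots,Dx_{j-1}$. By Gram--Schmidt, with padding where necessary, they can be simulated by orthonormal adaptive queries $v_j$ such that $x_j\in\cV_j$.

\begin{lemma}\label{lem:one}
Let $q\ge1$, $k=8q$ and $0<\delta\le1/6$. Let $W$ be distributed as $G/(4\sqrt k)$ conditioned on having norm at most $1$, and let $D=(1-2\delta)I-\delta W$. For fixed $\beta\in\RR^k$ and adaptive queries $x_1,\ldots,x_q$ to $D$, with probability at least $2/3$,
\[
\min_j|\beta-Dx_j|^2\ge\tfrac14(\delta^2/32)^q|\beta|^2 .
\]
\end{lemma}
\begin{proof}
First omit the conditioning, extending the query rule arbitrarily. Let $h_j$ be the distance from $Dv_j$ to
\[
\operatorname{span}(\beta,v_1,\ldots,v_j,Dv_1,\ldots,Dv_{j-1}).
\]
This space is determined by the first $j-1$ answers. It contains $\cV_j$ and has codimension at least $6q$. By (G2), given those answers, $16kh_j^2/\delta^2$ is chi-squared with at least $6q$ degrees of freedom. The conditional mean of $h_j^{-2}$ is thus at most $16k/(\delta^2(6q-2))\le32/\delta^2$. By Markov's inequality,
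\[
\prod_{j=1}^qh_j^2\ge\tfrac14(\delta^2/32)^q
\]
with probability at least $3/4$. By (G1), this probability is at least $2/3$ after conditioning on $\|W\|\le1$. On that event $\|D\|\le1$.

Let $r_j$ be the distance from $\beta$ to $D\cV_j$, so that $r_0=|\beta|$. Let $\bar\beta$ and $\bar v$ be the projections of $\beta$ and $Dv_j$ onto $(D\cV_{j-1})^\perp$. Computing the area of their parallelogram in two ways gives
\[
r_j|\bar v|=r_{j-1}\operatorname{dist}(\bar v,\RR\bar\beta)\ge r_{j-1}h_j .
\]
Since $|\bar v|\le1$, we obtain $r_q\ge|\beta|\prod_jh_j$. Every $Dx_j$ lies in $D\cV_q$, and the claim follows.
\end{proof}

\subsection{A Random Market}
Fix $q\ge1$ and $k=8q$ with $T\ge2k$. Fix also $0<\delta\le1/6$ and $0<\theta\le1$. Put
\[
n=k\lfloor T/(2k)\rfloor,\quad m=2(k+1),\quad\omega=\theta(1-3\delta)^k ,
\]
so that $T/4\le n\le T/2$. Call the periods $t<n$ the \emph{morning} and the others the \emph{evening}, and split vectors accordingly as $y=(y\am,y\ev)$. Divide the morning into $n/k$ \emph{epochs} of $k$ consecutive periods. Assign to each epoch its own \emph{block} of $k$ evening periods, the blocks being disjoint.

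\emph{Slopes.} In each epoch choose a uniformly random \emph{drop time}. For each $t<n$ draw a matrix $W_t$ as in Lemma~\ref{lem:one}. All these choices are independent. Let
\[
D_t=\theta_t\big((1-2\delta)I-\delta W_t\big),
\]
where $\theta_t=\theta$ at drop times and $\theta_t=1$ otherwise. Let $\bar D_t$ be the evening matrix that equals $D_t$ on the block of the epoch of $t$, and the identity elsewhere. Define block diagonal matrices by
\[
F_0=I,\qquad F_{t+1}=F_t\bar D_t^{1/2},\qquad E_t=F_tF_t\tp .
\]
Each block is changed $k$ times, exactly once at a drop time. Hence $I=E_0\succeq\cdots\succeq E_n\succeq\omega I$.

Let $e$ be the first unit vector of the block of $t$. Put $f_{0,t}=\sqrt\delta\,F_te$, except that $f_{0,t}=0$ at drop times. We have $E_t-E_{t+1}=F_t(I-\bar D_t)F_t\tp$ and $I-D_t\succeq\delta I$. So there are vectors $f_{1,t},\ldots,f_{k,t}$ such that
\begin{equation}\label{eq:f}
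E_t-E_{t+1}=\sum_{j=0}^kf_{j,t}f_{j,t}\tp .
\end{equation}
Let $\Gamma_j$ be the matrix with columns $\sqrt{k+1}\,f_{j,t}$, $t<n$.

\emph{Agents.} There are $m$ agents $(j,\pm)$, $0\le j\le k$, with Hessians given by
\begin{equation}\label{eq:H}
y\tp H_{j,\pm}\,y=m|y\am|^2+m\,|y\ev\mp\Gamma_jy\am|^2_{E_n^{-1}} .
\end{equation}
To realize such an $H$, take $A=Z$, $B=e_1$ and $X(0)=0\in\RR^T$. Then $X(T)$ lists the entries of $y=U+N$. Let $R$ be half the smallest eigenvalue of $H$, let $Q(t)=0$ for $t<T$, and let the terminal cost be $\frac12y\tp(H-RI)y$. The noise-free remaining cost in period $s$ is then
\begin{equation}\label{eq:togo}
\tfrac12y\tp Hy-\tfrac12R\sum_{t<s}y(t)^2 .
\end{equation}
Only agent $(0,+)$ has noise, and only in the morning. Its noise is $N(t)=g_t/\sqrt{k+1}$, with $g_t$ independent standard Gaussians.

\begin{lemma}\label{lem:market}
Every such market has the following properties.
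\begin{enumerate}
\item[(a)] All condition numbers are at most
\[
\omega^{-1}\big(1+\sqrt{(k+1)(1-\omega)}\big)^4 .
\]
\item[(b)] $S_s=I_{n-s}\oplus E_s$ for $s\le n$, and $\xi_{s+1}=(0,g_sf_{0,s})$ for $s<n$.
\item[(c)] $J^\star\le2n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:f}, $\Gamma_j\Gamma_j\tp\preceq(k+1)(I-E_n)$, so $\|\Gamma_j\|^2\le(k+1)(1-\omega)$. Put $r=y\ev\mp\Gamma_jy\am$. The map $y\mapsto(y\am,r)$ and its inverse have norm at most $1+\|\Gamma_j\|$. In the variables $(y\am,r)$, the form~\eqref{eq:H} has condition number at most $1/\omega$.

(b) In these variables, the bid of agent $(j,\pm)$ in period $s$ is $r=-E_n\lambda\ev/m$ and
\[
y(t)=-\big(\lambda(t)\pm\sqrt{k+1}\,f_{j,t}\tp\lambda\ev\big)/m,\quad s\le t<n .
\]
Substitute into $y\ev=r\pm\Gamma_jy\am$ and sum over the agents. The terms of the slope that link morning and evening cancel within each pair. The morning slope is $I$, and the evening slope is $E_n+\sum_{t=s}^{n-1}\sum_jf_{j,t}f_{j,t}\tp=E_s$.

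At zero prices, $r$ and the future morning inputs vanish. So the noise $N(s)$ moves only the evening bid, by $\sqrt{k+1}\,f_{0,s}N(s)=g_sf_{0,s}$.

(c) Let $s<n$. By~\eqref{eq:dual} at $\lambda=0$ and~\eqref{eq:togo},
\[
V_{s+1}(w_{s+1})\le\tfrac m2N(s)^2+\tfrac12g_s^2|f_{0,s}|^2_{E_{s+1}^{-1}} .
\]
The last squared norm is zero at a drop time. Otherwise it equals $\delta\,e\tp\bar D_s^{-1}e\le2\delta$. So the expectation is at most $1+\delta$. All other $w_s$ vanish, and Lemma~\ref{lem:loss} gives the claim.
\end{proof}

\subsection{The Loss from Too Few Rounds}
\begin{lemma}\label{lem:main}
If a scheme has $\EE\sum_sq_s\le qT/64$ on each of these markets, then on at least one of them
\[
J-J^\star>\theta^{-1}(\delta/64)^{4q}J^\star .
\]
\end{lemma}
\begin{proof}
Probabilities here include the choice of the market. We have $z_0(\lambda)=-\lambda$. By~\eqref{eq:rec}, Lemma~\ref{lem:market}(b) and induction, the following holds for $s<n$.
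\begin{quote}
$(*)$ Everything the ISO sees and does through period $s$ is a function of its seed and of the $W_t$, the $g_t$ and the drop indicators for $t<s$.
\end{quote}
Call a morning period $s$ \emph{exposed} if it is not the first of its epoch and the drop time of its epoch is not before $s$. The expected number of exposed periods is $\frac nk\cdot\frac{k-1}2\ge7n/16$.

\emph{Step 1: a short exposed period leaves a residual.} Let $s$ be exposed, and restrict all evening vectors and matrices to the block of $s$. By~\eqref{eq:rec},
\[
F_{s-1}^{-1}z_s(\lambda)=\beta-D_{s-1}x ,
\]
where
\[
\beta=F_{s-1}^{-1}\hat z_{s-1}+\sqrt\delta\,g_{s-1}e,\qquad
x=F_{s-1}\tp(\lambda-\hat\lambda_{s-1}).
\]
By $(*)$, $g_{s-1}$ is independent of the first term of $\beta$ and the drop times taken together. The standard Gaussian density is below $0.4$, so $|\beta|^2\ge\delta/64$ with probability at least $0.9$, given that $s$ is exposed.

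Now fix the seed, the drop times, all the $g_t$, and $W_0,\ldots,W_{s-2}$. This fixes $\beta$, $F_{s-1}$ and the history before period $s$. It also fixes the entries of $z_s(\cdot)$ outside the block. The first $q$ rounds of period $s$, padded if there are fewer, are therefore adaptive queries to $D_{s-1}$. This matrix has the law in Lemma~\ref{lem:one}.

Put $\zeta_s=F_s^{-1}\hat z_s$ on the block. If $x$ is the last query, then $\zeta_s=D_{s-1}^{-1/2}(\beta-D_{s-1}x)$, so $|\zeta_s|\ge|\beta-D_{s-1}x|$. Consequently, given that $s$ is exposed, with probability at least $0.9\cdot\frac23=0.6$ either $q_s>q$ or
\begin{equation}\label{eq:bad}
|\zeta_s|^2\ge\gamma:=\frac{\delta}{256}\Big(\frac{\delta^2}{32}\Big)^q .
\end{equation}
Call $s$ \emph{bad} if it is exposed and~\eqref{eq:bad} holds. By Markov's inequality, $\sum_s\PP(q_s>q)\le T/64\le n/16$. Hence
\[
\sum_s\PP(s\text{ is bad})\ge0.6\cdot\frac{7n}{16}-\frac n{16}>\frac n8 .
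\]

\emph{Step 2: a residual is expensive.} The first entry of $\hat z_s$ is zero, so the morning terms in~\eqref{eq:loss} cancel. So do the terms outside the block. What remains is
\[
\Delta_s=\tfrac12\zeta_s\tp(D_s^{-1}-I)\zeta_s .
\]
At a drop time $D_s\preceq\theta(1-\delta)I$, and hence $D_s^{-1}-I\succeq(\delta/\theta)I$.

By $(*)$, given that $s$ is bad, the drop time is still uniform on the periods of the epoch from $s$ onward. It thus equals $s$ with probability at least $1/k$. All the $\Delta_s$ are nonnegative, so the average of $J-J^\star$ over the markets exceeds
\[
\frac n8\cdot\frac1k\cdot\frac{\delta\gamma}{2\theta}
=\frac{2n}{\theta}\cdot\frac{\delta^{2q+2}}{2^{16+5q}\,q}
\ge\frac{2n}\theta\Big(\frac\delta{64}\Big)^{4q}.
\]
Lemma~\ref{lem:market}(c) completes the proof.
\end{proof}

\begin{proof}[Theorem~\ref{th:low}]
Let $K$ be the minimum that appears in the part being proved, and let $q=\lfloor K/640\rfloor$. Every scheme uses at least $T$ rounds, so there is nothing to prove if $q=0$. Otherwise $2k\le T$, $m\le M$ and $qT/64\ge cTK$. It remains to choose $\delta$ and $\theta$ so that the markets lie in $\cM(T,M,\kappa)$ and the factor in Lemma~\ref{lem:main} is large enough.

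\emph{Part (b), and part (a) with $\varepsilon\ge1/\kappa$.} In the latter case $\rho\le2\ln\kappa$. So in both cases $q\le(\log_2\kappa)/144$. Take $\delta=1/6$ and $\theta=\kappa^{-1/2}$. For $k\ge8$ we have $(1+\sqrt{k+1})^4\le2^k$, so the condition numbers are at most $\kappa^{1/2}2^{16q}\le\kappa$. The factor in Lemma~\ref{lem:main} is at least
\[
\kappa^{1/2}2^{-36q}\ge\kappa^{1/4}\ge\varepsilon .
\]

\emph{Part (a) with $\varepsilon<1/\kappa$.} Take $\theta=1$ and
\[
\sqrt\delta=\min\{1/3,\ (\ln\kappa)/(80q)\}.
\]
Then $(k+1)(1-\omega)\le4\delta k^2$ and $\omega\ge e^{-6\delta k}\ge e^{-2k\sqrt\delta}$. The condition numbers are therefore at most $e^{10k\sqrt\delta}\le\kappa$. Here $\chi>2$ and $640q\le\rho\le\chi\ln\kappa$, so
\[
8/\sqrt\delta\le\max\{24,\chi\}\le(1+\chi)^3 .
\]
Since $(1+\chi)^\rho=\kappa/\varepsilon\le\varepsilon^{-2}$, the factor in Lemma~\ref{lem:main} is
\[
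(\sqrt\delta/8)^{8q}\ge(1+\chi)^{-24q}\ge(1+\chi)^{-\rho/2}\ge\varepsilon .
\]
\end{proof}

\section{The Case of Time-Invariant Systems}
We now require $J=J^\star$, as in~\cite{skx}. The ISO can always achieve this by posting $0$, then every unit vector, and then the clearing price. That takes $T-s+2$ rounds in period $s$, and $T(T+5)/2$ rounds in all. Whether it can do much better depends on the order of the agents.

\begin{theorem}\label{th:exact}
\begin{enumerate}
\item[(a)] There is a scheme with four rounds per period that achieves $J=J^\star$ on every market of time-invariant first-order agents.
\item[(b)] Let $M\ge T(T+1)(T+2)/6$. Suppose that a scheme achieves $J=J^\star$ on every market in $\cM(T,M,2)$ whose agents are stable, time-invariant and of second order, with standard Gaussian noises. Then on some such market it uses at least $T(T-1)/2$ rounds almost surely.
\end{enumerate}
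\end{theorem}

For a day of $T=96$ periods, $384$ rounds suffice in case (a). In case (b), at least $4560$ are needed and $4848$ suffice. The reason for (b) is that the slopes of second-order agents satisfy no linear relation, either within a period or across periods.

\begin{lemma}\label{lem:span}
Consider the agents with $R=1$, $B=e_1$,
\[
A=\begin{pmatrix}a+b&-ab\\1&0\end{pmatrix},\qquad a,b\in(0,1),
\]
$Q\succ0$, and condition number less than $2$. Their tuples $\big((H^0)^{-1},\ldots,(H^{T-1})^{-1}\big)$ span the space of all tuples of symmetric matrices of sizes $T,\ldots,1$.
\end{lemma}
\begin{proof}
Suppose that $\sum_s\operatorname{tr}\big(Y_s(H^s)^{-1}\big)=0$ for all these agents, with symmetric $Y_s$. The left side is a rational function of $(a,b,Q)$ that vanishes on a nonempty open set. It therefore vanishes wherever it is defined, in particular for the indefinite weights $Q=\operatorname{diag}(p,-p)$.

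The second state coordinate is the previous value of the first. So for this $Q$ the state cost from a zero state telescopes, and only the first coordinate at time $T$ remains. The impulse response of that coordinate is $h_j=\sum_{l=0}^ja^lb^{j-l}$. With $v_s=(h_{T-s-1},\ldots,h_0)\tp$ we get $H^s=I+p\,v_sv_s\tp$, and the relation reads
\[
\sum_s\operatorname{tr}Y_s=\sum_s\frac{p\;v_s\tp Y_sv_s}{1+p|v_s|^2}.
\]
The numbers $|v_s|^2$ are distinct, and hence so are the poles in $p$. Thus $v_s\tp Y_sv_s=0$ for all $s$ and all $a,b\in(0,1)$. Now
\[
(a-b)^2h_ih_j=(a^{i+1}-b^{i+1})(a^{j+1}-b^{j+1})
\]
contains the monomial $a^{i+1}b^{j+1}$, which arises from no other unordered pair $\{i,j\}$. So the products $h_ih_j$ with $i\le j$ are linearly independent, and every $Y_s$ is zero.
\end{proof}

We also need an exact counterpart of Lemma~\ref{lem:one}.

\begin{lemma}\label{lem:exact}
Let $S$ be a random positive definite $n\times n$ matrix with a density on the symmetric matrices, and let $\beta\ne0$ be fixed. For adaptive queries $x_1,\ldots,x_{n-1}$ to $S$, almost surely $Sx_j\ne\beta$ for all $j$.
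\end{lemma}
\begin{proof}
By absolute continuity it suffices to show, for a GOE matrix $G$, that almost surely $G\succ0$ implies $\beta\notin G\cV_{n-1}$.

For $j<n$, let $\mathcal U=\RR\beta+G\cV_{j-1}$. This is a proper subspace determined by the first $j-1$ answers. If $G\succ0$, then $G\cV_{j-1}+\cV_{j-1}^\perp=\RR^n$, so $\mathcal U$ does not contain $\cV_{j-1}^\perp$. Whenever $\mathcal U$ does not contain $\cV_{j-1}^\perp$, (G2) gives $Gv_j\notin\mathcal U$ almost surely. In that case $\beta\notin G\cV_{j-1}$ implies $\beta\notin G\cV_j$. The claim follows by induction on $j$.
\end{proof}

\begin{proof}[Theorem~\ref{th:exact}]
(a) Let $n=T-s$. For a first-order agent,
\[
H^s=RI+QB^2\Lambda^{-1},\qquad\Lambda=(I-AZ)(I-AZ)\tp .
\]
Expanding gives $\Lambda=(1+A^2)I-A(Z+Z\tp)-A^2e_1e_1\tp$. Hence $(H^s)^{-1}$ commutes with $Z+Z\tp+Ae_1e_1\tp$. This also holds if $A=0$, since $H^s$ is then a multiple of $I$. So the commutator of $(H^s)^{-1}$ with $Z+Z\tp$ vanishes outside the first row and column. Summing over the agents, $S=S_s$ satisfies
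\[
S_{i,j-1}+S_{i,j+1}=S_{i-1,j}+S_{i+1,j},\qquad2\le i,j\le n,
\]
where entries with an index $n+1$ are zero. This recurrence determines $S$, from right to left, once its last column and first row are known. By symmetry the first row is the first column. The ISO therefore posts $0$, $e_1$ and $e_n$, computes $S_s$, and posts $S_s^{-1}z_s(0)$. Then $\hat z_s=0$ for all $s$, and $J=J^\star$ by Lemma~\ref{lem:loss}.

(b) The space in Lemma~\ref{lem:span} has dimension $T(T+1)(T+2)/6$. Choose agents whose tuples form a basis of it, and start them at zero. Divide the cost of agent $i$ by $\alpha_i$, where the $\alpha_i$ are independent and uniform on $[1,2]$. The tuple $(S_0,\ldots,S_{T-1})$ is an invertible linear image of $\alpha$, so it has a joint density. Bids at zero prices do not depend on $\alpha$, so the $\xi_s$ are independent of the slopes.

We first show that $\hat z_s=0$ almost surely. For $s=T-1$ this is energy balance. For $s<T-1$, let $\tilde S_s$ be the Schur complement of the first diagonal entry of $S_s$. The first entry of $\hat z_s$ is zero, so~\eqref{eq:loss} reads
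\[
\Delta_s=\tfrac12(\hat z_s^+)\tp\big(S_{s+1}^{-1}-\tilde S_s^{-1}\big)\hat z_s^+ .
\]
Lemma~\ref{lem:slope}(b) gives $\tilde S_s\succeq S_{s+1}$. By the joint density, the difference is almost surely nonsingular, so the form above is positive definite. Optimality forces $\Delta_s=0$, and hence $\hat z_s=0$.

Next, for $1\le s\le T-1$, the Gaussian vector $\xi_s$ is not identically zero. Indeed, agent $i$ contributes $-N_i(s-1)(H_i^s)^{-1}(H_i^{s-1}e_1)^+$. If all these vanished, every $(H_i^{s-1})^{-1}$ would be block diagonal, contrary to the choice of a basis. Since $\xi_s$ is independent of $\hat z_{s-1}$, the vector $\beta=\hat z_{s-1}^++\xi_s$ is almost surely nonzero.

Now condition on the seed, all the $\xi_t$, and $S_0,\ldots,S_{s-1}$. By~\eqref{eq:rec}, this fixes $\beta$ and the history before period $s$, while $S_s$ still has a density. The rounds of period $s$ are adaptive queries $x=\lambda-\hat\lambda_{s-1}^+$ to $S_s$, and the last of them must satisfy $S_sx=\beta$. Lemma~\ref{lem:exact} gives $q_s\ge T-s$ almost surely. Summing over $s\ge1$ and applying Fubini's theorem proves the claim for almost every $\alpha$.
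\end{proof}

The proof of (b) allows the ISO to know every agent's dynamics, and every agent's cost up to a scale factor between $1$ and $2$.

\section{Concluding Remarks}
For an ISO that sees only the sum of the bids, we have determined up to constants how many rounds the LQG bidding scheme of~\cite{skx} needs. Near optimality is much cheaper than repeated market clearing suggests, because demand becomes less elastic as time passes. The remaining average of order $\min\{T,M,\rho\}$ rounds per period cannot be removed. For exact optimality with many second-order agents, what was learned in earlier periods saves at most $O(T)$ rounds in all.

The bounds concern the total over the day, and an individual period may take more than the average. They assume exact arithmetic and price-taking agents. We have not optimized the constant in Theorem~\ref{th:low}, which improves on one round per period only for very large parameters. The hard markets in that theorem have time-invariant dynamics, but they have order $T$ and a terminal cost. The exact order of the number of rounds for time-invariant agents at a positive tolerance $\varepsilon$ remains open; Theorem~\ref{th:up} bounds it from above.

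\end{document}
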